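# The optimal exponent of the gradient-projection method with prescribed step sizes for convex functionals with Hölder continuous gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient-projection algorithm for a convex functional whose gradient is $\nu$-Hölder continuous, $0<\nu\le1$, on a closed convex subset of a real Hilbert space. The $N$ nonnegative step sizes are fixed in advance, from $N$, $\nu$, the Hölder constant and a bound on the distance to a minimizer. We prove that the best worst-case objective error of the last iterate is $N^{-\alpha(\nu)+o(1)}$, where $\alpha(\nu)$ is given by a scalar extremal problem. This exponent equals the classical value $(1+\nu)/2$ for $\nu\le1/2$ and is strictly larger for $\nu>1/2$, with $\alpha(1)=\log_2(1+\sqrt2)$. Thus the choice of step sizes improves the exponent exactly when $\nu>1/2$. The upper bound has no $o(1)$ loss and uses the functional only on the constraint set. The lower bound holds on orthants of sufficiently large finite dimension, and has no loss for $\nu<1/2$. For Lipschitz gradients we also obtain a strongly convergent hybrid steepest-descent scheme with an accelerated rate for the objective values.

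## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Let $f:C\to\mathbf R$ be convex and differentiable. Its gradient is called $\nu$-Hölder continuous on $C$, with constant $L>0$ and $0<\nu\le1$, if
$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu,\qquad\forall x,x'\in C.\tag{1.1}$$
The convex minimization problem (CMP) is
$$\text{minimize }\{f(x):x\in C\}.\tag{1.2}$$
We assume that its solution set $\Gamma$ is nonempty and write $f^*$ for the minimum. The gradient-projection algorithm (GPA) starts from $x_0\in C$ and sets
$$x_n=P_C(x_{n-1}-\lambda_n\nabla f(x_{n-1})),\qquad n\ge1.\tag{1.3}$$
With short steps, gradient methods of this kind have error $O(N^{-(1+\nu)/2})$ after $N$ steps, whereas methods with momentum reach $O(N^{-(1+3\nu)/2})$; see Nesterov [9].

In 2001, Yamada [11] introduced the hybrid steepest-descent method for variational inequalities over fixed point sets. Kong, Ceng, Liou and Wen [7] combined it with the GPA to treat systems of variational inequalities constrained by variational inclusions and by the CMP. Their functional is defined only on $C$, with $\nu=1$, and their step sizes tend to $2/L$, the end of the range in which a gradient step is nonexpansive. This suggests asking how much can be gained from arbitrary step sizes when only (1.1) is known.

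For $\nu=1$ and $C=H$, Altschuler and Parrilo [1] showed that occasional long steps give the "silver" rate $O(N^{-\log_2(1+\sqrt2)})$. Zhang and Jiang [14] and Grimmer, Shu and Wang [5] obtained such schedules by joining shorter ones with a long step. Bok and Altschuler [3] extended the silver rate to projected and proximal steps. These proofs use the inequality
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2 .$$
It is unavailable for $\nu<1$. Drori [4] showed that it can also fail for $\nu=1$ when $f$ is given only on a convex subset.

Lower bounds for $\nu=1$ and $C=H$ appear in recent preprints of Ma and Chen [8], Jung, Cho and Yun [6], and Ye and Liu [12]; the last of these shows that the silver exponent is optimal. We cite these three works from memory, and none of our proofs depends on them.

In this paper we find the optimal exponent for every $\nu$. Let $\mathrm{Err}_\nu(N)$ be the infimum, over $\lambda_1,\dots,\lambda_N\ge0$, of the supremum of $f(x_N)-f^*$ over all $H,C,f,x_0$ with $L=1$ and $d(x_0,\Gamma)\le1$. Put
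$$k_y(z)=z^y+\Big(\frac{1-z}{1+z}\Big)^{\nu y},\qquad y_\nu=\max\{y\in(0,1]:k_y\ge1\text{ on }[0,1]\},\qquad\alpha(\nu)=\frac1{y_\nu}-\frac{1-\nu}2.\tag{1.4}$$
We prove that, for every $\eta>0$,
$$c_{\nu,\eta}\,N^{-\alpha(\nu)-\eta}\le\mathrm{Err}_\nu(N)\le K_\nu\,N^{-\alpha(\nu)},\tag{1.5}$$
and that $\eta=0$ is allowed if $\nu<1/2$. Moreover, $\alpha(\nu)>(1+\nu)/2$ if and only if $\nu>1/2$. So momentum improves the exponent for every $\nu>0$, but prescribed step sizes do so only above the threshold $1/2$.

To our knowledge, the threshold and the optimal exponents for $\nu<1$ are new. For $\nu=1$, the new point is that the upper bound needs smoothness only on $C$. The results concern prescribed steps and the last iterate. Our lower bound uses the constraint, and we do not claim it for $C=H$.

The recursive use of long steps comes from [1, 5, 14], and our decreasing short steps are related to the linear decay of Zamani and Glineur [13]. In the lower bound, passing an amplitude to a new coordinate at selected steps follows [6, 8], and turning the gradient along a circular arc follows [12]. We add a joining inequality that tracks errors, a superposition of many trajectories under capacity constraints, and a potential argument for the resulting dual linear program.

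## 2. Preliminaries

Let $N_C(x)$ be the normal cone to $C$ at $x$, and recall that $x-P_Cx\in N_C(P_Cx)$. The residual of the CMP at $x\in C$ is
$$r(x)=\min\{\|g\|:g\in\nabla f(x)+N_C(x)\}.$$
We write $\rho=1+\sqrt2$. The first two lemmas are known.

**Lemma 2.1** ([2]). *Let $(x_A,f_A,g_A)$ be finitely many elements of $H\times\mathbf R\times H$, and let $c>0$. Suppose that*
$$D(A,B):=f_A-f_B-\langle g_B,x_A-x_B\rangle\ge c\|g_A-g_B\|^{1+1/\nu},\qquad\forall A,B.$$
*Then there is a differentiable convex $f:H\to\mathbf R$ with $f(x_A)=f_A$ and $\nabla f(x_A)=g_A$, whose gradient is $\nu$-Hölder continuous with a constant depending only on $c$ and $\nu$.*

**Lemma 2.2** ([10]). *Let $a_k\ge0$ and $a_{k+1}\le(1-\omega_k)a_k+\omega_k\delta_k$, where $\omega_k\in[0,1]$, $\sum\omega_k=\infty$ and $\limsup\delta_k\le0$. Then $a_k\to0$.*

The next two lemmas concern (1.4).

**Lemma 2.3.** *(i) If $\nu\le1/2$, then $y_\nu=1$. If $\nu>1/2$, then $1/2\le y_\nu<1$. Also, $\alpha(1)=\log_2\rho$.*

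*(ii) Let $\nu>1/2$ and $y=y_\nu$. There is $z\in(0,1)$ such that, with $w=\frac{1-z}{1+z}$, $p_1=z^y$ and $p_2=w^{\nu y}$,*
$$p_1+p_2=1,\qquad G:=p_1^{3/4}z^{1/2}+p_2^{3/4}<1 .$$

*Proof.* Since $\frac{1-z}{1+z}\ge(1-z)^2$, we have $k_y\ge1$ whenever $y\le1$ and $\nu y\le1/2$. On the other hand, $k_1(z)=1+(1-2\nu)z+O(z^2)$. This gives the first two assertions.

Let $\nu>1/2$ and $y=y_\nu$. For $y<y'<1$ we have $k_{y'}\ge1$ near both ends of $[0,1]$, and $k_{y'}$ decreases with $y'$. Maximality of $y$ therefore gives an interior point $z$ with $k_y(z)=1$ and $k_y'(z)=0$. Put $\sigma=(1-z^2)/(2z)$, so that $\log(1/z)=\operatorname{arsinh}\sigma$ and $\log(1/w)=\operatorname{arsinh}(1/\sigma)$. The two equations give
$$\frac{p_2}{p_1}=\frac\sigma\nu,\qquad y=\frac{\log(1+\sigma/\nu)}{\operatorname{arsinh}\sigma}.$$
The last quotient is strictly decreasing for $\sigma\in(0,1]$, because the quotient of derivatives $\sqrt{1+\sigma^2}/(\nu+\sigma)$ is. If $\sigma<1$, it follows that $\rho^{-y}<\nu/(1+\nu)$, and so
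$$k_y(1/\rho)<\frac\nu{1+\nu}+\Big(\frac\nu{1+\nu}\Big)^\nu\le1 .$$
Here we used $\nu^\nu(1+\nu)^{1-\nu}\le1$, which is the weighted arithmetic-geometric mean inequality. This contradiction shows that $\sigma\ge1$, that is, $z\le1/\rho$. If $\nu=1$, the same applies to $w$ by symmetry. Then $z=w=1/\rho$ and $\alpha(1)=\log_2\rho$.

Since $1-p_2^{3/4}\ge\frac34p_1(1+p_1/8)$, the inequality $G<1$ follows from
$$z^2<\tfrac{81}{256}\,p_1(1+p_1/2).\tag{2.1}$$
If $z\le3/8$, then (2.1) follows from $p_1\ge z$. If $z>3/8$, then $p_2<5/8$ and
$$\nu y\operatorname{arsinh}(1/\sigma)=\log(1/p_2)\le p_1/\sqrt{p_2}=\nu\sqrt{p_2}/\sigma .$$
As $\sigma\ge1$, we get $y\le\sqrt{5/8}/\log\rho<0.9$. Hence $p_1\ge\rho^{0.1}z>1.09z$, and (2.1) follows because $z<0.42$. ∎

**Lemma 2.4.** *Let $0<y<y_\nu$, or let $y=1$ and $\nu<1/2$. If $\varepsilon>0$ is small enough and $\chi=\frac{1-\varepsilon}{1+2\varepsilon}$, then*
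$$\Big(\frac{1+w/\chi}{1-w}\Big)^y(1-w^{\nu y})+\Big(\frac{\varepsilon}{(1-\varepsilon)\chi}\Big)^yw^{\nu y}\le1,\qquad\forall w\in(0,1).\tag{2.2}$$

*Proof.* In both cases $k_y>1$ on $(0,1)$, so $Q(w):=\big(\frac{1+w}{1-w}\big)^y(1-w^{\nu y})<1$. As $w\to0$, we have $(1-Q(w))/w^{\nu y}\to1$, since $\nu y<1$. As $w\to1$, $Q(w)$ tends to $0$ if $y<1$, and to $2\nu<1$ if $y=1$. Thus $Q(w)\le1-cw^{\nu y}$ for some $c>0$. The first term of (2.2) is at most $Q(w)+(1/\chi-1)w^{\nu y}$, and the result follows. ∎

**Lemma 2.5.** *Let $\varphi$ be continuous, convex and increasing on $[0,\infty)$, and let $0<y\le1$. For $0\le u<v$ put $\Psi_\varphi(u,v)=\int_u^v\varphi'(U)^y\,d(U^{\nu y})$. Then*
$$\Psi_\varphi(u,v)\le\Big(\frac{\varphi(v)-\varphi(u)}{v-u}\Big)^y(v^{\nu y}-u^{\nu y})\le\big((\varphi(v)-\varphi(u))\,v^{\nu-1}\big)^y .$$

*Proof.* The function $(\varphi')^y$ is nondecreasing and $U^{\nu y-1}$ is nonincreasing. Chebyshev's integral inequality, followed by Jensen's inequality, gives the first bound. The second follows from $1-t^{\nu y}\le1-t\le(1-t)^y$ with $t=u/v$. ∎

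## 3. Main results

Suppose that $d(x_0,\Gamma)\le R$, where $R>0$. Replacing $f$ by $f(R\,\cdot)/(LR^{1+\nu})$ and $C$ by $C/R$ reduces the problem to $L=R=1$, with steps $h_n=LR^{\nu-1}\lambda_n$. We use this normalization unless $L$ or $R$ is displayed.

We begin with the upper bound. A *block* is a finite list of step sizes.

**Definition 3.1.** A block has *type* $(S,d,e)$, where $S>0$ and $d,e\ge0$, if the following holds for all $H$, $C$ and $f$ satisfying (1.1) with $L=1$. Whenever the GPA with these steps leads from $a\in C$ to $b$,
$$\|b-u\|^2+2S(f(b)-f(u))+S^2\big((1-d)r(b)^2-e\big)\le\|a-u\|^2,\qquad\forall u\in C.\tag{3.1}$$

Increasing $d$ or $e$ preserves (3.1). The proof of the next proposition uses only convexity.

**Proposition 3.2.** *Let two blocks have types $(S_1,d_1,e_1)$ and $(S_2,d_2,e_2)$, with $d_1\le1$. Let $h\ge0$, $S=S_1+h+S_2$ and $z=S_1/S$, and assume that*
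$$hS\le\sqrt{1-d_1}\,S_1S_2 .\tag{3.2}$$
*Then the first block, followed by the step $h$ and the second block, has type $(S,\ z^2d_1+d_2,\ z^2e_1+e_2)$.*

*Proof.* Let the three parts lead from $a$ to $b$, from $b$ to $b^+$, and from $b^+$ to $x$. Take $g\in\nabla f(b)+N_C(b)$ with $\|g\|=r(b)$. Put $v=(b-b^+)/h$ if $h>0$, and $v=g$ if $h=0$. Then $v-\nabla f(b)\in N_C(b^+)$. Convexity and the two normal cone inequalities give
$$f(u)\ge f(b)+\langle v,u-b^+\rangle+\langle g,b^+-b\rangle=f(b)+\langle v,u-b\rangle-h\langle g-v,v\rangle .$$
Taking $u=b$ shows that $0\le2\langle g-v,v\rangle\le Z:=r(b)^2-\|v\|^2$. Consequently,
$$2(f(b)-f(u))\le2\langle v,b-u\rangle+hZ,\tag{3.3}$$
$$\|b^+-u\|^2+2h(f(b)-f(u))\le\|b-u\|^2+h^2r(b)^2 .\tag{3.4}$$

Write $\Delta=f(b)-f(x)$, $q=b-x$, $Q=S_2^2((1-d_2)r(x)^2-e_2)$ and $J=(1-d_1)S_1^2-h^2$. Adding (3.4) to the inequalities (3.1) of the two blocks, we get
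$$\|a-u\|^2-\|x-u\|^2-2S(f(x)-f(u))\ge2(S_1+h)\Delta+Jr(b)^2+Q-S_1^2e_1.\tag{3.5}$$
Next, use (3.1) for the second block at $u=b$ and at $u=x$, and use (3.3) at $u=x$:
$$Q\le h^2\|v\|^2-\|q\|^2+2S_2\Delta,\qquad Q\le\|q-hv\|^2,\qquad0\le2\langle v,q\rangle+hZ-2\Delta.\tag{3.6}$$
Define
$$t=h+S_2,\qquad\mu=\frac{S^2-d_1S_1^2}{S_2^2},\qquad\kappa=\frac{(1-d_1)S_1^2-\mu h^2}{t^2},\qquad\delta=\frac{S_1+\mu h}t .$$
By (3.2), $\kappa\ge0$. Direct expansion gives
$$2\delta+\kappa=\mu-1,\qquad(\delta+\kappa)S_2-(\delta h+\kappa t)=S_1+h,\qquad J=(\mu-1)h^2+\kappa t^2 .$$
Add the inequalities (3.6) with the weights $\delta+\kappa$, $\delta$ and $\delta h+\kappa t$. Since $(\delta h+\kappa t)h\le J$, we obtain
$$(\mu-1)Q\le J\|v\|^2-\kappa\|q-tv\|^2+(\delta h+\kappa t)hZ+2(S_1+h)\Delta\le Jr(b)^2+2(S_1+h)\Delta .$$
So the right-hand side of (3.5) is at least
$$\mu Q-S_1^2e_1=S^2(1-z^2d_1)\big((1-d_2)r(x)^2-e_2\big)-S^2z^2e_1 ,$$
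which implies the assertion. ∎

**Proposition 3.3.** *Let $0<d<1$, $e>0$ and $\beta=1+1/\nu$.*

*(i) If $(2h)^{2\nu}\le d^\nu e^{1-\nu}$, then the single step $h>0$ has type $(h,d,e)$.*

*(ii) If $(2\beta S/n)^{2\nu}\le d^\nu e^{1-\nu}$, then some block of $n$ steps has type $(S,\beta^2d/n,\beta^2e/n)$.*

*(iii) If $S^{2\nu}\le e^{1-\nu}$, then some block of $\lceil2\beta^2d^{-1/3}\rceil$ steps has type $(S,d,e)$.*

*Proof.* (i) Let the step lead from $a$ to $b$. Put $v=(a-b)/h$, $\xi=\nabla f(b)-\nabla f(a)$ and $g=v+\xi\in\nabla f(b)+N_C(b)$. Convexity at $a$ and at $b$, together with $v-\nabla f(a)\in N_C(b)$, gives
$$f(u)\ge f(b)+\langle v,u-b\rangle+h\langle\xi,v\rangle .$$
Hence
$$\|a-u\|^2-\|b-u\|^2-2h(f(b)-f(u))\ge h^2(\|g\|^2-\|\xi\|^2).$$
With $M=\max\{\|g\|,\|\xi\|\}$, condition (1.1) yields $\|\xi\|^2\le(2hM)^{2\nu}\le\nu dM^2+(1-\nu)e$. For either value of $M$, this implies $\|\xi\|^2\le d\|g\|^2+e$. Since $r(b)\le\|g\|$, (i) follows.

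(ii) Put $\tau_k=S(k/n)^\beta$, and use the steps $\tau_k-\tau_{k-1}$ in the order $k=n,\dots,1$. We have
$$\tau_k-\tau_{k-1}\le\frac\beta k\,\tau_k=\frac{\beta S}n\Big(\frac kn\Big)^{1/\nu}.$$
By (i), the step with index $k$ has error parameters $dk^2/n^2$ and $ek^2/n^2$. Join it to the block of all later steps by Proposition 3.2 with $h=0$. Here $z\le\beta/k$, so each step contributes at most $\beta^2d/n^2$ and $\beta^2e/n^2$.

(iii) Take $n=\lceil2\beta^2d^{-1/3}\rceil$, $d'=\min\{1/2,nd/\beta^2\}$ and $e'=ne/\beta^2$. Then $(2\beta/n)^2\le d'$ and $e\le e'$. Apply (ii) with $d'$ and $e'$. ∎

**Theorem 3.4.** *For each $\nu\in(0,1]$ there is $K$ such that, for every $N\ge1$, some $h_1,\dots,h_N\ge0$ have the following property. If $f$ satisfies (1.1) and $d(x_0,\Gamma)\le R$, then the GPA with $\lambda_n=h_nR^{1-\nu}/L$ satisfies*
$$f(x_N)-f^*\le KLR^{1+\nu}N^{-\alpha(\nu)},\qquad r(x_N)\le KLR^\nu N^{-\alpha(\nu)} .$$

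*Proof.* Write $\alpha=\alpha(\nu)$. Constants in this proof depend only on $\nu$. It suffices to find a block of at most $N$ steps and of type $(S,1/2,S^{-2})$, with $S\ge cN^\alpha$. Indeed, we may pad it with zero steps, and (3.1) at $u=P_\Gamma x_0$ gives $f(x_N)-f^*\le1/S$ and $r(x_N)\le2/S$. The single step $1/4$ serves for bounded $N$, so let $N$ be large.

If $\nu\le1/2$, apply Proposition 3.3 (ii) with $n=N$, $S=N^{(1+\nu)/2}/(3\beta)$, $d=1/2$ and $e=N/(\beta S)^2$.

Now let $\nu>1/2$, and take $y,z,w,p_1,p_2,G$ from Lemma 2.3. We proceed in three steps.

**Step 1.** We construct a binary tree. Put $m_1=(p_1/z^2)^{3/4}/G$ and $m_2=p_2^{3/4}/G$. Then $z^2m_1+m_2=1$ and $\sum_ip_im_i^{-1/3}=G^{4/3}<1$. Fix $\omega\in(0,1)$ with
$$p_1^{1-\omega}m_1^{-1/3}+p_2^{1-\omega}m_2^{-1/3}\le1 .\tag{3.7}$$
Each node carries a size $\xi$ and a triple $(S,d,e)$. The root has size $\xi_0\ge1$, and $S=(\xi_0/2)^\alpha$, $d=\delta\xi_0^{-\omega}$, $e=S^{-2}$, where $\delta$ is chosen below. A node with $\xi\le1$ is a leaf. Every other node has two children, given by
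$$\xi_i=p_i\xi,\qquad d_i=\min\{m_id,\ \delta\xi_i^{-\omega}\},\qquad e_1=p_1e/z^2,\qquad e_2=p_2e,$$
$$S_1=zS,\qquad S_2=(1+zd_1)wS .$$
Sizes are bounded below and decrease geometrically along each branch. So, for fixed $t>0$, the sums $\sum\xi^{-t}$ along branches are bounded independently of $\xi_0$. Choose $\delta>0$ such that $\sum\delta(p_1\xi)^{-\omega}\le1/2$ along every branch. In particular, $d\le1/2$ at every node.

**Step 2.** We attach to each node a block of type $(S,d,e)$. Put $X=(S^{2\nu}e^{\nu-1})^{1/(2\alpha)}$. Since $2\alpha y=2-(1-\nu)y$ and $\nu\le\alpha$, the children satisfy
$$X_1=p_1X,\qquad X_2\le(1+d_1)p_2X .$$
At the root $X=\xi_0/2$, so at each leaf $X\le\exp(1/2)\,\xi/2\le1$. Proposition 3.3 (iii) therefore supplies the blocks at the leaves.

At any other node, join the blocks of the children by the step $h=(1-d_1)zwS$. As $z+w+zw=1$, we have $S_1+h+S_2=S$. Moreover, (3.2) holds, $z^2d_1+d_2\le d$ and $z^2e_1+e_2=e$. Proposition 3.2 gives the required type.

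**Step 3.** We count the steps. Put $W=\xi^{1-\omega}d^{-1/3}$. By (3.7),
$$W_1+W_2\le W+\delta^{-1/3}\big(\xi_1^{1-2\omega/3}+\xi_2^{1-2\omega/3}\big).$$
The size of a node is the sum of the sizes of the leaves below it. Using the bound on sums along branches, we get
$$\sum_{\rm leaves}W\le\delta^{-1/3}\sum_{\rm nodes}\xi\cdot\xi^{-2\omega/3}\le K_1\xi_0 .$$
Leaf sizes are bounded below, so $\sum_{\rm leaves}d^{-1/3}\le K_2\xi_0$. There are fewer joining steps than leaves. Hence the block at the root has at most $K_3\xi_0$ steps, and we take $\xi_0=N/K_3$. ∎

For $\nu=1$, the third parameters do not affect the steps and may all be multiplied by an arbitrarily small factor. So (3.1) holds with $e=0$. This leads to a hybrid steepest-descent scheme for the CMP constraint of [7].

**Corollary 3.5.** *Let $\nabla f$ be $L$-Lipschitz on $C$, and let $F:C\to H$ be Lipschitz and strongly monotone. Let $U_k$ be the composite of the $2^k$ GPA steps of Theorem 3.4. Let $s_k>0$, $s_k\to0$ and $\sum s_k=\infty$. For $x_0\in C$, define*
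$$y_k=U_kx_k,\qquad x_{k+1}=P_C(y_k-s_kFy_k),\qquad k\ge0.$$
*Then $x_k$ and $y_k$ converge strongly to the unique $\tilde x\in\Gamma$ with $\langle F\tilde x,p-\tilde x\rangle\ge0$ for all $p\in\Gamma$. Moreover, $f(y_k)-f^*=O(n_k^{-\log_2\rho})$, where $n_k=2^{k+1}-1$ is the total number of GPA steps.*

*Proof.* Let $\eta$ be the modulus of strong monotonicity. By (3.1), $\|y_k-\tilde x\|\le\|x_k-\tilde x\|$. For large $k$,
$$\|x_{k+1}-\tilde x\|\le(1-\eta s_k/2)\|x_k-\tilde x\|+s_k\|F\tilde x\| ,$$
so both sequences are bounded. Theorem 3.4 gives the rate, and hence all weak cluster points of $\{y_k\}$ lie in $\Gamma$. Thus $\limsup\langle F\tilde x,\tilde x-y_k\rangle\le0$. For large $k$,
$$\|x_{k+1}-\tilde x\|^2\le(1-2\eta s_k)\|x_k-\tilde x\|^2+s_k\big(2\langle F\tilde x,\tilde x-y_k\rangle+s_k\|Fy_k\|^2\big),$$
and Lemma 2.2 applies. ∎

We turn to the lower bound. From now on, $y$, $\varepsilon\le1/10$ and $\chi$ are as in Lemma 2.4. The letters $c,K$ denote positive constants depending only on $\nu,y,\varepsilon$. Let $h_1,\dots,h_N>0$ be arbitrary, set $h_0=1$, and put
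$$\tau_{ji}=\varepsilon h_j+\sum_{j<n<i}h_n,\qquad0\le j<i\le N+1 .$$

A *chain* consists of indices $0=j_0<j_1<\dots<j_k\le N$, where $k\ge0$, and amplitudes
$$a_0>0,\qquad a_l=\chi\,\frac{h_{j_l}}{\tau_{j_{l-1}j_l}}\,a_{l-1}\quad(1\le l\le k).$$
Its *load* at $j_l$ is $a_{l-1}^2+a_l^2$ for $l\ge1$, and its load at other indices is zero. Its *yield* is $a_k^2/\tau_{j_k,N+1}$.

A finite family of chains is *admissible* if $\sum a_0^2\le1$ and the following holds.

- If $\nu<1$, the total load at each $i\ge1$ is at most $h_i^m$, where $m=2/(1-\nu)$.
- If $\nu=1$, the chains use only indices with $h_i\ge1$.

**Proposition 3.6.** *Suppose that an admissible family has total yield $B$. Then there are a Euclidean space with nonnegative orthant $C$, a point $x_0\in C$ with $\|x_0\|\le1$, and a convex $f$ on the whole space with the following properties. The gradient of $f$ is $\nu$-Hölder continuous with constant $K$, $f(0)=0$, $\nabla f(0)=0$, and the GPA with steps $h_1,\dots,h_N$ satisfies $f(x_N)\ge B/8$.*

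*Proof.* The *legs* of a chain are the pairs $(j_{l-1},j_l)$ and the terminal pair $(j_k,N+1)$. A leg $(j,i)$ is *active* at $x_n$ if $j\le n<i$. For such a leg, let $a$ be the amplitude at $j$ and let $\tau=\tau_{ji}$. Put $\theta=\min\{h_i,\tau\}$, or $\theta=\tau$ for a terminal leg. We shall prescribe values and gradients at $0,x_0,\dots,x_N$ and then apply Lemma 2.1.

**Step 1.** We build a planar trajectory for a nonterminal leg $(j,i)$. Put
$$o=(\varepsilon,-\varepsilon),\qquad\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad\vartheta_*=\arcsin\varepsilon,\qquad\delta=\varepsilon^2\exp(-\pi/\varepsilon)\,\theta .$$
Write $q_n=o+\mathbf n(\vartheta_n)$. Start from $\vartheta_i=\pi/2$ and $v_i=(0,\delta)$, and for $n=i-1,\dots,j+1$ define
$$\vartheta_n=\max\{\vartheta_*,\ \arg(v_{n+1}+h_no)\},\qquad v_n=v_{n+1}+h_nq_n ,$$
with arguments in $(-\pi/2,\pi/2]$. The coordinates of $q_n$ satisfy $\varepsilon\le q_n^{(1)}\le1+\varepsilon$ and $0\le q_n^{(2)}\le1$.

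If $\vartheta_n=\vartheta_*$, then $q_n$ is horizontal, $0<\arg v_n\le\vartheta_*$, and all angles with smaller index also equal $\vartheta_*$.

If $\vartheta_n>\vartheta_*$, then $v_n$ is a positive multiple of $\mathbf n(\vartheta_n)$. For $n<i$, the cross product of $v_{n+1}+h_no$ with $\mathbf n(\vartheta_n)$ vanishes, so
$$\|v_{n+1}\|\sin(\vartheta_{n+1}-\vartheta_n)=\varepsilon h_n(\sin\vartheta_n+\cos\vartheta_n)\ge\varepsilon h_n .$$
As $\|q_n\|\le2$, this gives $\|v_n\|\le\|v_{n+1}\|\big(1+2(\vartheta_{n+1}-\vartheta_n)/\varepsilon\big)$. The total change of angle is at most $\pi/2$. Therefore, for all $n$,
$$\delta\le v_n^{(2)}\le\varepsilon^2\theta .\tag{3.8}$$

In both cases $v_n=t\,\mathbf n(\vartheta_n)+t'(1,0)$, where $t\ge\delta$, $t'\ge0$, and $t'=0$ unless $\vartheta_n=\vartheta_*$. Hence
$$\langle q_n-q_{n'},v_n\rangle\ge\tfrac\delta2\|q_n-q_{n'}\|^2,\qquad\langle q_n,v_n\rangle\ge\langle q_i,v_n\rangle\ge(1-\varepsilon)\delta .\tag{3.9}$$

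**Step 2.** We prescribe the data of one chain. Work in $\mathbf R^{k+1}$, with coordinates numbered from $0$. Start from $x_0=(a_0,0,\dots,0)$ and set $x_n=P_C(x_{n-1}-h_ng_{n-1})$, with gradients $g_n$ defined as follows.

The $l$-th leg $(j,i)$, $l\le k$, acts only on the coordinates $l-1$ and $l$, which we call $X$ and $Y$. Put $\gamma=a/((1+2\varepsilon)\tau)$. For $j<n\le i$, this leg assigns to $x_{n-1}$
$$\text{the gradient }\ \gamma\big(q_n^{(1)},-q_n^{(2)}\big)\quad\text{and the value }\ \gamma^2\big(\langle q_n,v_n\rangle-\delta/2\big).$$
At the other iterates and at the origin, it contributes zero gradient and zero value.

Let $\bar X$ be the value of $X$ at $x_j$. By induction on $l$, we have $\bar X\ge a$, $X\le\bar X-a$ at all earlier iterates, and $Y=0$ up to $x_j$. Put
$$X_*=\bar X-\gamma v_{j+1}^{(1)},\qquad Y_*=\gamma v_{j+1}^{(2)},\qquad T=X_*-Y_*/\varepsilon .$$
Since $v_{j+1}^{(1)}\le(1+\varepsilon)\tau$, (3.8) gives $X_*\ge T\ge\bar X-a\ge0$. So the projection has no effect during the steps $j<n<i$, and
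$$(X-X_*,\ Y_*-Y)=\gamma v_n\quad\text{at }x_{n-1},\qquad j<n\le i .$$
Step $i$ changes $X$ to $\max\{0,X_*-\gamma\varepsilon h_i\}\le T$, and $X$ stays there. The coordinate $Y$ has been nondecreasing, and step $i$ increases it by $\gamma(1-\varepsilon)h_i=a_l$. This continues the induction.

At the origin, and at every iterate where the leg is inactive, we have $X\le T$ and $Y\ge0$. At these points,
$$\langle q_n,(X-X_*,\ Y_*-Y)\rangle\le-q_n^{(1)}Y_*/\varepsilon+q_n^{(2)}Y_*\le0 .\tag{3.10}$$
Consider any ordered pair of data points. Let $D_\ell$ and $\Delta_\ell$ be the contributions of this leg $\ell$ to the quantity $D$ of Lemma 2.1 and to the difference of gradients. If the leg is active at both points, (3.9) gives $D_\ell\ge\frac\delta2\|\Delta_\ell\|^2$. If it is active at exactly one, (3.9) and (3.10) give $D_\ell\ge(\frac12-\varepsilon)\gamma^2\delta$, while $\|\Delta_\ell\|\le2\gamma$. Thus, in all cases,
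$$D_\ell\ge c\,\theta_\ell\|\Delta_\ell\|^2 .\tag{3.11}$$

For the terminal leg, let $X$ be the last coordinate, and put $T=\bar X-a$ and $\gamma=a/(2\tau)$. At its active iterates it assigns the derivative $\gamma$ in $X$ and the value $\gamma(X-T)-\gamma^2\tau/2$. Elsewhere it contributes zero. We have $X-T\ge\gamma\tau$ at the active iterates and $X\le T$ at the other data points. So (3.11) holds again, and the value at $x_N$ is at least $\gamma^2\tau/2=a^2/(8\tau)$.

**Step 3.** We take the orthogonal sum over all chains, adding the values. Then $\|x_0\|\le1$, and the value at $x_N$ is at least $B/8$. For $\nu<1$, we claim that at every iterate $x_n$ and for every $t>0$,
$$\sum_{\ell\text{ active},\ \theta_\ell\le t}\ \frac{a_\ell^2}{\tau_\ell^2}\le Kt^{m-2}.\tag{3.12}$$

First consider the active legs $(j,i)$ with $\tau_\ell\le t$. For them, $\sigma_j:=h_j+\dots+h_n\le\tau_\ell/\varepsilon$. By admissibility, the legs starting at $j$ have $\sum a_\ell^2\le h_j^m$. With $\sigma_{n+1}=0$, these legs contribute at most
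$$\varepsilon^{-2}\sum_{\sigma_j\le t/\varepsilon}\frac{h_j^m}{\sigma_j^2}\le\varepsilon^{-2}\sum_{\sigma_j\le t/\varepsilon}h_j\sigma_j^{m-3}\le K\sum_{\sigma_j\le t/\varepsilon}\big(\sigma_j^{m-2}-\sigma_{j+1}^{m-2}\big)\le Kt^{m-2}.$$

The remaining legs in (3.12) are nonterminal and have $h_i\le t<\tau_\ell$. For them, $\sigma_i':=h_{n+1}+\dots+h_i\le2\tau_\ell$, so $\tau_\ell\ge(t+\sigma'_i)/3$. The legs ending at $i$ have $\sum a_\ell^2\le h_i^m\le t^{m-1}h_i$. They contribute at most
$$9t^{m-1}\sum_{i>n}\frac{h_i}{(t+\sigma_i')^2}\le9t^{m-2}.$$
This proves (3.12).

**Step 4.** We verify the hypothesis of Lemma 2.1. Fix two data points, let $\Delta$ be the difference of their gradients, and put $Z=\sum_\ell\|\Delta_\ell\|^2$. At most two legs of each chain contribute, so $\|\Delta\|^2\le2Z$. By (3.11) we may assume $Z>0$.

If $\nu<1$, then (3.12) gives $\sum_{\theta_\ell\le t}\|\Delta_\ell\|^2\le Kt^{m-2}$. Choose $t$ so that this bound equals $Z/2$. By (3.11),
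$$D\ge ctZ/2\ge cZ^{1+1/(m-2)}\ge c\|\Delta\|^{1+1/\nu}.$$
If $\nu=1$, then every $\theta_\ell\ge\varepsilon$, and the same conclusion is immediate.

Lemma 2.1 now provides $f$. Since its gradients agree with the prescribed ones, its GPA iterates are the points $x_n$. ∎

**Proposition 3.7.** *For all $h_1,\dots,h_N>0$ there is an admissible family with total yield*
$$B\ge c\,(N+1)^{-1/y+(1-\nu)/2}.$$

*Proof.* We again proceed in steps.

**Step 1.** We pass to a dual problem. Let $\nu<1$. Loads and yields are linear in the numbers $a_0^2$, so the largest total yield $B$ is the value of a finite, feasible and bounded linear program. By duality there are $\pi_0,\dots,\pi_N\ge0$ such that
$$B=\sum_{j=0}^N\pi_jh_j^m\tag{3.13}$$
and every chain with $a_0=1$ satisfies $\text{yield}-\sum_{i\ge1}\pi_i\cdot(\text{load at }i)\le\pi_0$. For $j\ge1$, put
$$V_j=\sqrt{\varepsilon/\pi_j}\in(0,\infty],\qquad\kappa_j=(h_jV_j^{\nu-1})^y=(\pi_jh_j^m/\varepsilon)^{y/m}.$$
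If $\nu=1$, put instead $\pi_j=0$ and $\kappa_j=1$ for $j\ge1$. In that case let $V_j=\infty$ when $h_j\ge1$, and $V_j=0$ otherwise.

Now allow a chain to start at any index $j$, with amplitude $1$. If $\nu=1$, its later indices must satisfy $h_i\ge1$. Let $W_j$ be the maximum of $\text{yield}-\sum_{i>j}\pi_i\cdot(\text{load at }i)$ over these chains. Then
$$W_j\ge\frac1{\tau_{j,N+1}},\qquad W_j\ge\Big(\frac{\chi h_i}{\tau_{ji}}\Big)^2(W_i-\pi_i)-\pi_i\quad(j<i\le N,\ V_i>0).\tag{3.14}$$
Also $W_0\le B$ in both cases, where $B$ denotes the largest total yield.

**Step 2.** We bound the numbers $W_j$ by means of convex functions. Put $b_j=\sum_{n>j}h_n$. For $j=N,\dots,0$ we construct continuous, convex, strictly increasing functions $\varphi_j$ on $[0,\infty)$, with $\varphi_j(U)\ge U^2$ and $\varphi_j(0)\le b_j$, such that
$$0\le l\le j\ \text{ and }\ \varphi_j(U)=b_l+\varepsilon h_l\quad\Longrightarrow\quad W_l\ge U^{-2}.\tag{3.15}$$
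By (3.14) we may take $\varphi_N(U)=U^2$. Given $\varphi=\varphi_j$ with $j\ge1$, write $h=h_j$ and $V=V_j$. Define $u_0<u_1<u_2$ by
$$\varphi(u_0)=b_j,\qquad\varphi(u_1)=b_j+\varepsilon h,\qquad\varphi(u_2)=b_j+h=b_{j-1}.$$

If $V\le u_2$, put $\varphi_{j-1}=\varphi$. If $V>u_2$, put
$$\varphi_{j-1}(U)=\max\{\varphi(U),\ b_{j-1}+\zeta U\},\qquad\zeta=\min\Big\{\frac{(1-\varepsilon)\chi h}{u_1},\ \frac{\varphi(V)-b_{j-1}}V\Big\},$$
where the second entry is omitted if $V=\infty$. The new line meets $\varphi$ at a unique point $u_3$. It lies above $\varphi$ on $[0,u_3)$, and $u_2<u_3\le V$.

We need to check (3.15) only on the new line. There $\tau_{lj}=\zeta U$ and $U\le V$. Since $W_j\ge u_1^{-2}$ and $\pi_j\le\varepsilon\min\{u_1^{-2},U^{-2}\}$, (3.14) gives
$$W_l\ge\frac{u_1^2}{(1-\varepsilon)^2U^2}\cdot\frac{1-\varepsilon}{u_1^2}-\frac\varepsilon{U^2}\ge\frac1{U^2}.$$

**Step 3.** With $c_0=2^y\nu/(1+\nu)$, we show that
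$$\sum_{i>j}\kappa_i+\Psi_{\varphi_j}\big(\varphi_j^{-1}(b_j),U\big)\ge c_0U^{(1+\nu)y},\qquad\forall U\ge\varphi_j^{-1}(b_j).\tag{3.16}$$
For $j=N$ this is an equality. Assume it for $j\ge1$, and keep the notation of Step 2.

If $V\le u_2$, the lower limit of the integral moves from $u_0$ to $u_2$. By Lemma 2.5 the integral loses at most $(hu_2^{\nu-1})^y\le\kappa_j$. So (3.16) holds for $j-1$.

If $V>u_2$, the new lower limit is $0$. We claim that
$$\Psi_\varphi(u_0,u_3)\le\kappa_j+\zeta^yu_3^{\nu y}.\tag{3.17}$$
Suppose first that $\zeta$ equals the second entry of the minimum. Then $u_3=V$, and Lemma 2.5 gives
$$\Psi_\varphi(u_0,u_3)\le\big((h+\zeta V)V^{\nu-1}\big)^y\le\kappa_j+\zeta^yV^{\nu y}.$$
Otherwise $(1-\varepsilon)h=\zeta u_1/\chi$, so $\varphi(u_3)-\varphi(u_1)=\zeta(u_3+u_1/\chi)$. Put $w=u_1/u_3$. Apply the second bound of Lemma 2.5 on $[u_0,u_1]$ and the first on $[u_1,u_3]$:
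$$\Psi_\varphi(u_0,u_3)\le\zeta^yu_3^{\nu y}\Big[\Big(\frac\varepsilon{(1-\varepsilon)\chi}\Big)^yw^{\nu y}+\Big(\frac{1+w/\chi}{1-w}\Big)^y(1-w^{\nu y})\Big].$$
By Lemma 2.4 the bracket is at most $1$. This proves (3.17).

For $U\le u_3$ we have $\Psi_{\varphi_{j-1}}(0,U)=\zeta^yU^{\nu y}$. Hence (3.17) gives (3.16) for $j-1$ and all $U\ge u_3$. For $U<u_3$, the inequality at $u_3$ yields
$$\sum_{i\ge j}\kappa_i+\zeta^yU^{\nu y}\ge(U/u_3)^{\nu y}\,c_0u_3^{(1+\nu)y}\ge c_0U^{(1+\nu)y}.$$

**Step 4.** We conclude. Define $U$ by $\varphi_0(U)=b_0+\varepsilon$. By (3.15), $B\ge W_0\ge U^{-2}$. By (3.16) and Lemma 2.5,
$$c_0B^{-(1+\nu)y/2}\le\sum_{j=1}^N\kappa_j+(\varepsilon U^{\nu-1})^y .$$
If $\nu=1$, the right-hand side is at most $N+1$, which proves the assertion.

If $\nu<1$, then $U^{\nu-1}\le\pi_0^{1/m}$, because $U^{-2}\le W_0\le\pi_0$. By Hölder's inequality and (3.13), the right-hand side is at most
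$$K\sum_{j=0}^N(\pi_jh_j^m)^{y/m}\le K(N+1)^{1-y/m}B^{y/m}.$$
Since $\frac{1+\nu}2+\frac1m=1$, we obtain $B\ge c(N+1)^{-1/y+1/m}$. ∎

**Theorem 3.8.** *Let $\nu\in(0,1]$ and $\eta>0$; if $\nu<1/2$, then $\eta=0$ is also allowed. There is $c>0$, depending only on $\nu$ and $\eta$, with the following property. For every $N\ge1$ and all $\lambda_1,\dots,\lambda_N\ge0$, there exist a Euclidean space with nonnegative orthant $C$, a convex $f$ on that space, and $x_0\in C$ with $\|x_0\|\le1$, such that $\nabla f$ is $\nu$-Hölder continuous with constant $1$, $0\in\Gamma$, and the GPA satisfies*
$$f(x_N)-f^*\ge c\,N^{-\alpha(\nu)-\eta}.$$

*Proof.* Zero steps may be deleted. If $\nu<1/2$, take $y=1$. Otherwise take $y<y_\nu$ with $1/y\le1/y_\nu+\eta$. Let $K$ be the Hölder constant in Proposition 3.6, which does not depend on the steps. Apply Propositions 3.7 and 3.6 to $h_n=K\lambda_n$, and divide the resulting functional by $K$. ∎

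Combining Theorems 3.4 and 3.8 with Lemma 2.3, we obtain (1.5) and the following.

**Corollary 3.9.** *For every $\nu\in(0,1]$,*
$$\lim_{N\to\infty}\frac{\log\mathrm{Err}_\nu(N)}{\log N}=-\alpha(\nu).$$
*Prescribed nonnegative step sizes improve the worst-case exponent $(1+\nu)/2$ for the last iterate of the GPA if and only if $\nu>1/2$. For $\nu<1/2$, $\mathrm{Err}_\nu(N)$ lies between two positive constant multiples of $N^{-(1+\nu)/2}$.*

We do not know whether the factor $N^{-\eta}$ can be removed from Theorem 3.8 when $\nu\ge1/2$.

## References

[1] J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization, Math. Program. (2025).

[2] D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018), 3003–3032.

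[3] J. Bok, J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, Proc. Conference on Learning Theory (2025).

[4] Y. Drori, On the properties of convex functions over open sets, J. Convex Anal. 27 (2020).

[5] B. Grimmer, K. Shu, A. L. Wang, Composing optimized stepsize schedules for gradient descent, preprint (2024).

[6] M. Jung, H. Cho, C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, preprint (2026).

[7] Z.-R. Kong, L.-C. Ceng, Y.-C. Liou, C.-F. Wen, Hybrid steepest-descent methods for systems of variational inequalities with constraints of variational inclusions and convex minimization problems, J. Nonlinear Sci. Appl. 10 (2017).

[8] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, preprint (2026).

[9] Yu. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015), 381–404.

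[10] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[11] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland (2001), 473–504.

[12] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, preprint (2026).

[13] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, preprint (2023).

[14] Z. Zhang, R. Jiang, Accelerated gradient descent by concatenation of stepsize schedules, preprint (2024).
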